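\documentclass[11pt, a4paper]{article}
\usepackage{amsthm, amsmath, amssymb, enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\APX}{\mathsf{APX}}
\newcommand{\stack}{Stackelberg network pricing}
\newcommand{\cin}{\operatorname{in}}
\newcommand{\cout}{\operatorname{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{A Nearly Tight Time--Approximation Trade-off\\ for Stackelberg Network Pricing under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\stack} asks for tariffs on $m$ given arcs of a network that extract the largest
payment from a single user, who travels along a shortest $st$-path.
The problem is known to be approximable within $\frac12\log_2 m+1$ in polynomial time,
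and hard to approximate within $2-\epsilon$.
We give nearly matching bounds on the time needed to reach a ratio~$r$.
Under the Exponential Time Hypothesis (ETH), time $2^{\Omega(m/(r4^r))}$ is necessary.
This holds for constant $r$, and for every nondecreasing, efficiently computable
$r=r(m)$ with $m/(r4^r)=\omega(\log m)$.
Conversely, for every $r\ge1$, time $2^{O(r^3m/4^r)}$ is sufficient, up to a polynomial factor.
In particular, under ETH, the best ratio attainable in polynomial time is
within $O(\log\log m)$ of $\frac12\log_2 m$.
\end{abstract}

\section{Introduction}

We study a pricing game played on a directed network.
One player, the {\em leader}, puts tariffs on the arcs that belong to her.
The other, the {\em follower}, sees these tariffs and travels from $s$ to $t$ as cheaply as possible.
The leader earns the tariffs met on the way.

Her optimization problem is called {\it \stack}. To state it, we write $c(W)$ and $d(W)$
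for the sums of the fixed costs and of the tariffs along a path or walk $W$.

\begin{center}
\begin{tabular}{rp{0.72\textwidth}}
{\bf INSTANCE:} & a directed graph $D=(V,A)$ with fixed costs $c:A\to\mathbb{Q}_+$,
two distinct nodes $s$ and $t$, and a set $T\subseteq A$ of $m$ {\it tariff arcs};\\[1mm]
{\bf SOLUTION:} & a pair $(d,P)$, where $d:T\to\mathbb{R}_+$ and $P$ is an $st$-path
for which $c(P)+d(P)$ is minimum;\\[1mm]
{\bf OBJECTIVE:} & make the revenue $d(P)$ as large as possible.
\end{tabular}
\end{center}

Two standard conventions apply. Some $st$-path is assumed to avoid $T$, so that the
optimal revenue $\OPT$ is finite. Also, since the path is part of the solution, ties
are resolved in favor of the leader. An algorithm has {\it ratio} $r\ge1$ if it always
finds a solution of revenue at least $\OPT/r$. Algorithms are deterministic, logarithms are in base~2,
and $O^*(\cdot)$ hides a factor polynomial in the length of the input.

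Roch, Savard, and Marcotte~\cite{RSM05} established the $\NP$-hardness of the problem, and obtained
the ratio $\frac12\log m+1$ in polynomial time. Joret~\cite{J11} showed that the problem is $\APX$-hard.
Briest, Chalermsook, Khanna, Laekhanukit, and Nanongkai~\cite{BCKLN10} raised the hardness factor to
$2-\epsilon$ (see also \cite{BK09,CLN09}), which is the strongest published bound we know of.
Briest and Khanna~\cite{BK09} asked for superconstant hardness, and whether the logarithmic ratio can be beaten.

Our aim is to determine how much time each ratio requires, from constant ratios up to
almost $\frac12\log m$. We use the Exponential Time Hypothesis (ETH). By the sparsification lemma of
Impagliazzo, Paturi, and Zane~\cite{IPZ01}, it is equivalent to the existence of a constant $\sigma>0$
such that 3SAT on formulae with $n$ clauses cannot be decided in time $O(2^{\sigma n})$.

\begin{theorem}
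\label{th-lower}
Assume ETH. There is a constant $\gamma>0$ with the following property.
Let $r=r(m)\ge1$ be rational-valued, nondecreasing, computable in time polynomial in $m$, and such that
$m/(r4^r)=\omega(\log m)$. Then no algorithm for {\stack} achieves ratio $r$ in time
$$
O^*\big(2^{\gamma m/(r4^r)}\big),
$$
even on acyclic networks.
\end{theorem}

The exponent is best possible up to a factor polynomial in $r$:

\begin{theorem}
\label{th-upper}
Given any instance of {\stack} and a rational $r\ge1$, a solution of revenue at least $\OPT/r$
can be found in time
$$
O^*\big(2^{O(r^3m/4^r)}\big).
$$
\end{theorem}

Roughly speaking, each unit removed from the ratio multiplies the exponent of the running time by four.
We record some consequences of the two theorems and of the reduction behind the first.

\begin{corollary}
\label{cor}
Fix rationals $\epsilon>0$, $K>0$, and $0<\beta<1$. The ratios below are meant for large $m$.
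\begin{enumerate}[(a)]
\item The ratio $\frac{\beta}{2}\log m$ can be achieved in time $O^*(2^{O(m^{1-\beta}\log^3m)})$.
Under ETH, it cannot be achieved in time $O^*(2^{o(m^{1-\beta}/\log m)})$.
\item The ratio $\frac12\log m-K\log\log m$ can be achieved in quasi-polynomial time.
Under ETH, the ratio $\frac12\log m-(1+\epsilon)\log\log m$ cannot be achieved in polynomial time.
\item For $\epsilon<\frac12$, achieving the ratio $(\frac12-\epsilon)\log m$ is $\NP$-hard.
\end{enumerate}
\end{corollary}

Thus, under ETH, the algorithm of Roch {\it et al.}\ is optimal among polynomial-time algorithms up to an
{\em additive} $O(\log\log m)$. We leave open whether any unbounded additive gain is possible in
polynomial time, and where the truth lies within the factor $O(r^4)$ separating our two exponents.

We end with some related work. The model goes back to Labb\'e, Marcotte, and Savard~\cite{LMS98}, who allow
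several followers. Briest, Hoefer, and Krysta~\cite{BHK08} proved that a single common tariff yields a logarithmic
ratio in a large class of Stackelberg pricing games. Trade-offs between time and ratio have been studied for
set cover by Cygan, Kowalik, and Wykurz~\cite{CKW09} and by Cygan, Halld\'orsson, and Kortsarz~\cite{CHK20},
and for independent set and hypergraph pricing by Chalermsook, Laekhanukit, and Nanongkai~\cite{CLN13}.
The lower bounds in \cite{CLN13,CHK20} go through probabilistically checkable proofs.
Our reduction starts from plain 3SAT and creates the whole gap by itself.

\section{The Proof of the Lower Bound}

The fixed costs of our network come from binary expansions, and we begin with the property of these that we need.
Let $h\ge1$ and $N:=2^h$. For an integer $0\le x\le N$, let $\cin(x)$ be the number of ones in the binary
expansion of $x$, and let $\cout(x):=\cin(N-x)$.

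\begin{lemma}
\label{lem-digits}
Let $0\le a<b\le N$ be integers. If $b=a+1$, then $\cin(a)+\cout(b)=h$.
Otherwise there is an integer $x$ with $a<x<b$ such that
$$
\cin(x)\le\cin(a)+1\qquad\textrm{and}\qquad\cout(x)\le\cout(b)+1 .
$$
\end{lemma}

\begin{proof}
If $b=a+1$, then $a$ and $N-b$ have complementary $h$-bit expansions.
Otherwise choose $x$ strictly between $a$ and $b$ and divisible by the largest possible power of two, say $2^k$.
Then $k<h$. Both $x-2^k$ and $x+2^k$ are divisible by $2^{k+1}$, so
$x-2^k\le a<x<b\le x+2^k$. Hence $a$ has a one wherever $x-2^k$ does, and
$\cin(a)\ge\cin(x-2^k)=\cin(x)-1$. The largest power of two dividing $N-x$ is also $2^k$, and
$N-x-2^k\le N-b<N-x$. The second inequality follows in the same way.
\end{proof}

We now give the reduction. Parallel tariff arcs for the literals of a clause, and arcs joining
opposite literals, are taken from Roch {\it et al.}~\cite{RSM05} and Joret~\cite{J11}.
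The costs $\cin$ and $\cout$ are modeled on the recursive networks with which Roch {\it et al.}\ showed
their analysis to be tight. What we add is an arrangement of many copies of the formula in rows. A path that
avoids crossing a whole copy in some row must pay a large fixed cost for that row.

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Let $\varphi$ be a formula with $n$ clauses of at most three literals each, and thus with at most $3n$ variables.
Let $h\ge1$ be an integer to be chosen later, and set $N:=2^h$ and $\lambda:=h+2$.

The {\sl choice-gadget} of a set of literals consists of two nodes joined by internally disjoint paths of three
arcs, one path per literal. The middle arc of each path is a tariff arc, labeled by the literal.
A {\sl formula-gadget} is a series composition of choice-gadgets: first one for $\{v,\bar v\}$ for each variable
$v$, then one for each clause. Its tariff arcs are called {\sl variable arcs} and {\sl clause arcs} accordingly.
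There are at most $9n$ of them.

For $i\in\{1,\dots,\lambda\}$, {\sl row} $i$ consists of a node $s_i$, disjoint formula-gadgets
$F_{i,1},\dots,F_{i,N-1}$, and a node $t_i$, joined in this order by non-tariff arcs.
We add non-tariff arcs $(s,s_1)$ and $(t_\lambda,t)$ and, for each $i<\lambda$, a tariff arc $(t_i,s_{i+1})$,
called a {\sl link}. All arcs so far have fixed cost $0$.
Finally, we add a non-tariff arc $(s,t)$ of cost $(\lambda-1)\lambda$, and the following non-tariff {\sl jump arcs},
for all rows $i,j$ and all $x,y\in\{1,\dots,N-1\}$:
\begin{enumerate}[(J1)]
\item if $i<j$, an arc from the head of each variable arc of $F_{i,x}$ to the tail of each clause arc of $F_{j,y}$
labeled by the opposite literal, of cost $\cout(x)+(j-i-1)\lambda+\cin(y)$;
\item an arc from $s$ to the last node of $F_{j,y}$, of cost $(j-1)\lambda+\cin(y)$;
\item an arc from the first node of $F_{i,x}$ to $t$, of cost $\cout(x)+(\lambda-i)\lambda$.
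\end{enumerate}
The network is acyclic, can be built in time polynomial in $n$ and $2^h$, and satisfies
\begin{equation}
\label{eq-size}
|T|\le 9n(h+2)2^h .
\end{equation}

\begin{claim}
\label{claim-gap}
If $\varphi$ is satisfiable, then $\OPT=(h+1)\lambda$. Otherwise, $\OPT\le2\lambda$.
\end{claim}

\begin{proof}
The arc $(s,t)$ gives $\OPT\le(\lambda-1)\lambda=(h+1)\lambda$ in both cases.

Given a satisfying assignment, put tariff $\lambda$ on the links, $0$ on arcs labeled by true literals,
and $\lambda^2$ on arcs labeled by false ones. An $st$-path using an arc of type (J1) also uses the two tariff
arcs adjacent to it, so it costs at least $\lambda^2$. Give height $0$ to $s$, height $(i-1)\lambda$ to
the nodes of row $i$, and height $(\lambda-1)\lambda$ to $t$. Every arc not of type (J1) costs at least the
height it gains. Hence all $st$-paths cost at least $(\lambda-1)\lambda$. A path that runs through all the gadgets
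along true literals has exactly this cost, and its fixed cost is $0$. This proves the first statement.

Now let $\varphi$ be unsatisfiable, and let $(d,P)$ be a solution. We may assume that $P$ is not the arc $(s,t)$.
Consider a row $i$ visited by $P$. Let $a_i:=y$ if $P$ enters the row by a jump arc into $F_{i,y}$, and
$a_i:=0$ if it enters at $s_i$. Let $b_i:=x$ if $P$ leaves the row by a jump arc out of $F_{i,x}$, and $b_i:=N$
if it leaves at $t_i$. Within a formula-gadget, all tails of jump arcs come strictly before all heads of jump arcs,
so $a_i<b_i$. Call a row {\sl long} if it is visited and $b_i\ge a_i+2$.

We split the cost of each jump arc of $P$ among the rows: the term $\cout$ goes to the row it leaves, the term $\cin$
to the row it enters, and $\lambda$ to each row it skips. A visited row receives $\cin(a_i)+\cout(b_i)$ in total,
and any other row receives $\lambda$. By Lemma~\ref{lem-digits}, every row that is not long receives at least
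$h=\lambda-2$. So if there is no long row, then $d(P)\le(\lambda-1)\lambda-(\lambda-2)\lambda=\lambda$.

Otherwise, for each long row $i$, let $x_i$ be the integer given by Lemma~\ref{lem-digits} for $a_i$ and $b_i$.
The path $P$ crosses all of $F_{i,x_i}$. In doing so it selects a truth assignment, and one literal in each clause.
Let $i<j$ be consecutive long rows. The assignment selected in $F_{i,x_i}$ falsifies some clause. The literal
selected for this clause in $F_{j,x_j}$ is therefore opposite to the label of a variable arc of $P$ in $F_{i,x_i}$.
Thus an arc of type (J1) from $F_{i,x_i}$ to $F_{j,x_j}$ has both ends on $P$. The subpath $P'$ between these ends
costs no more than this arc, while $c(P')\ge\cout(b_i)+(j-i-1)(\lambda-2)+\cin(a_j)$. Hence
$$
d(P')\le\big(\cout(x_i)-\cout(b_i)\big)+2(j-i-1)+\big(\cin(x_j)-\cin(a_j)\big)\le2(j-i).
$$
Let $p$ and $q$ be the first and last long rows. In the same way, an arc of type (J2) shows that the revenue from $s$
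to the last node of $F_{p,x_p}$ is at most $2(p-1)+1$. An arc of type (J3) shows that the revenue from the first node
of $F_{q,x_q}$ to $t$ is at most $2(\lambda-q)+1$.

In each gadget $F_{i,x_i}$, the subpath that starts there does so before the previous one ends. So these
subpaths cover $P$, and
$$
d(P)\le2(p-1)+1+2(q-p)+2(\lambda-q)+1=2\lambda,
$$
as claimed.
\end{proof}

Let $g(m):=m/(r(m)4^{r(m)})$, and suppose that ratio $r$ is achieved in time $O^*(2^{\gamma g(m)})$, where
$\gamma:=\sigma/73$. Given $\varphi$, find the least $m$ with $g(m)\ge36n$. As $r$ is nondecreasing,
$g(m)\le2g(m-1)<72n$. Since $m\ge n$ and $g(m)=\omega(\log m)$, it follows that $m=2^{o(n)}$.

Build the network with $h:=\lfloor2r\rfloor$, where $r=r(m)$. By~\eqref{eq-size} it has at most $36nr4^r\le m$ tariff arcs,
and we add isolated tariff arcs until there are exactly $m$. The two bounds in Claim~\ref{claim-gap} differ by a factor
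$(h+1)/2>r$, so the revenue found exceeds $2\lambda$ exactly when $\varphi$ is satisfiable.
The total time is $2^{72\gamma n+o(n)}=O(2^{\sigma n})$, which contradicts ETH.
\end{proof}

\section{The Proof of the Upper Bound}

Theorem~\ref{th-upper} rests on three lemmas. The first turns arbitrary tariffs into a solution, at a controlled loss.
The second shows that a revenue slightly above $\OPT/r$ is attained with all tariffs below a small cap, including
those of unused arcs. The third finds such a solution approximately.

For tariffs $d$, let $L(d)$ be the total cost of a shortest $st$-path, and let
$$
\Psi(d):=2\big(L(d)-L(d/2)\big).
$$
We set $d(e):=0$ for $e\notin T$. Inequalities between tariff vectors are meant on each arc of $T$.
The next lemma recasts the greedy pricing and the odd--even splitting of Roch {\it et al.}~\cite{RSM05}.

\begin{lemma}
\label{lem-repair}
\begin{enumerate}[(a)]
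\item Every solution $(d,P)$ satisfies $d(P)\le\Psi(d)$.
\item For all tariffs $d$ there is a solution $(d',P)$ such that $d'\le d$, the path $P$ is shortest under $d/2$, and
$d'(P)\ge\Psi(d)$. For rational $d$, it can be found in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $L(d/2)\le c(P)+d(P)/2=L(d)-d(P)/2$.

For (b), let $P$ be a shortest $st$-path under $d/2$. Start with $d':=d/2$ on $P$ and $d':=d$ elsewhere, so that $P$ is
shortest under $d'$. Take the tariff arcs $e$ of $P$ one at a time, and raise $d'(e)$ as far as possible while
$d'(e)\le d(e)$ and $P$ remains shortest. This takes one shortest path computation in $D-e$.
Call $e$ {\sl blocked} if $d'(e)<d(e)$ at the end.

When a blocked arc $e$ was treated, some $st$-path $Q$ avoiding $e$ became tied with $P$. It remains tied,
since later raises add at least as much to $P$ as to $Q$. Let $y$ be the first node of $Q$ lying on the part of $P$ after $e$,
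and let $x$ be the last node of $Q$ before $y$ that lies on $P$. We call $Q[x,y]$ a {\sl detour}, and $P[x,y]$
its {\sl interval}. The interval contains $e$, and has the same cost as the detour under $d'$.
The detour has no arc of $P$, so this is also its cost under $d$.

Choose an inclusion-minimal family of detours whose intervals cover the blocked arcs, and number them by their starting
points on $P$. By minimality, the odd-numbered intervals are pairwise arc-disjoint, and so are the even-numbered ones.
Replacing the odd intervals by their detours gives an $st$-walk. Under $d$, it costs $c(P)+d(P)$ minus the
sum of $d(e)-d'(e)$ over the arcs of these intervals. That sum is thus at most $c(P)+d(P)-L(d)$. The same holds for the even
intervals, and so
$$
d(P)-d'(P)\le2\big(c(P)+d(P)-L(d)\big).
$$
Since $L(d/2)=c(P)+d(P)/2$, this is the inequality $d'(P)\ge\Psi(d)$.
\end{proof}

The second lemma looks at a geometric sequence of tariffs, in the spirit of the single-price analysis of~\cite{BHK08}.
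Here the vector being scaled is obtained from an optimal solution.

\begin{lemma}
\label{lem-scale}
Let $r\ge5$, $J:=\lfloor2r\rfloor-5$, and $U:=\OPT/r$. Assume $U>0$ and $2^J\le m$. Then there are a
number $\mu$ with $3U/2^J\le\mu\le3U$ and a solution $(d,P)$ such that
$$
d\le\mu,\qquad d(P)\ge\Big(1+\frac1r\Big)U,\qquad\mu\,|P\cap T|\le\frac{12\,Um}{2^J}.
$$
\end{lemma}

\begin{proof}
Let $(d^*,P^*)$ be optimal, and let $\eta:=2^J/m\le1$. For $e\in T$ and $0\le j\le J$, set
$$
q_j(e):=2^{-j}\min\{d^*(e)+\eta U,\;3U\}.
$$
Suppose that $\Psi(q_j)\le(1+1/r)U$ for all $j<J$. By Lemma~\ref{lem-repair}(a), a shortest path under $q_0$ then has
no arc of tariff $3U$. So $q_0\ge d^*$ along this path, and $L(q_0)\ge L(d^*)=c(P^*)+rU$. On the other hand,
$r\ge 5$ implies $r2^{-J}<\frac12$, and hence
$$
L(q_J)\le c(P^*)+2^{-J}(rU+\eta Um)<c(P^*)+\tfrac32U .
$$
Telescoping gives
$$
(2r-3)U<2\big(L(q_0)-L(q_J)\big)=\sum_{j=0}^{J-1}\Psi(q_j)\le(2r-5)\Big(1+\frac1r\Big)U<(2r-3)U,
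$$
a contradiction.

Let then $j<J$ be the largest index with $\Psi(q_j)>(1+1/r)U$. Let $(d,P)$ be the solution obtained from $q_j$ by
Lemma~\ref{lem-repair}(b), and put $\mu:=3U2^{-j}$ and $k:=|P\cap T|$. Only the bound on $\mu k$ remains to be checked.
If $j=J-1$, it follows from $k\le m$. Otherwise, since $P$ is shortest under $q_{j+1}$,
Lemma~\ref{lem-repair}(a) and the choice of $j$ give
$$
k\cdot2^{-j-1}\eta U\le q_{j+1}(P)\le\Psi(q_{j+1})\le2U,
$$
that is, $\mu k\le12U/\eta$.
\end{proof}

A cap is useful because raising the tariffs of $g$ arcs to the cap adds at most $g\mu$ to the cost of a path.
Any large shortcut between two parts of a path can therefore be detected from a sparse sample of their nodes.
We exploit this by dynamic programming. Combining coarse descriptions of two halves is a familiar technique,
used for instance by Elbassioni, Sitters, and Zhang~\cite{ESZ07} for pricing on a line.

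\begin{lemma}
\label{lem-cap}
Let a rational $\mu>0$ and integers $1\le\tau\le m$ and $h\ge0$ with $2^h\tau\le2m$ be given.
In time $O^*((2m/\tau)^{O(\tau)})$ one can find a solution whose revenue is at least
$$
d(P)-16\,h\,2^h\mu
$$
for every solution $(d,P)$ with $d\le\mu$ and $|P\cap T|\le2^h\tau$.
\end{lemma}

\begin{proof}
By scaling, we assume $\mu=1$. We also assume $L(0)=0$. To arrange this, let $\phi(v)$ be the minimum of $L(0)$ and the
distance from $s$ to $v$ under zero tariffs, and add $\phi(u)-\phi(v)$ to the cost of each arc $(u,v)$.
Costs stay nonnegative, and all $st$-paths change by the same amount. Now $L(d)\le m$ whenever $d\le1$.
Set $N:=2^h$.

Let $\rho(u,v)\in[0,\infty]$ be the distance from $u$ to $v$ when all tariffs equal $1$. Let $X$ consist of $s$, $t$,
and the ends of the tariff arcs. A {\sl tag} is a pair $(v,j)$ with $v\in X$ and $j\in\{0,\dots,m\}$; we call $j$ its
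{\sl height}. For two tags, let
$$
\delta\big((u,i),(v,j)\big):=\rho(u,v)+i-j .
$$
This function may be negative, but it satisfies the triangle inequality, and $\delta(z,z)=0$.
A {\sl signature} is a triple $(x,y,\Sigma)$, where $\Sigma$ is a set of at most $2\tau+2$ tags on distinct nodes,
$x\in\Sigma$ has minimum height in $\Sigma$, and $y\in\Sigma$ has maximum height.

For the analysis, fix a solution $(d,P)$ as in the statement. (If there is none, any solution will do.)
Let $\pi^*(v)$ be the minimum of $m$ and the distance from $s$ to $v$ under $d$. On $P$ this is just the distance,
and it is nondecreasing along $P$. The {\sl true tag} of a node $v\in X$ on $P$ is $(v,\lfloor\pi^*(v)\rfloor)$.
If $z,z'$ are the true tags of $v,v'$, then $0\le d\le1$ gives
\begin{align}
\delta(z,z')&\ge-1&&\textrm{always,}\label{eq-low}\\
\delta(z,z')&\le g+1&&\textrm{if $P$ leads from $v$ to $v'$ through at most $g$ tariff arcs.}\label{eq-up}
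\end{align}

Cut $P$ into consecutive subpaths $P_1,\dots,P_N$, possibly trivial, as follows. The subpath $P_i$ ends at the head of the
$(i\tau)$th tariff arc of $P$ if $i<N$ and this arc exists, and at $t$ otherwise. These are the {\sl pieces} of level $0$.
For $1\le\ell\le h$, the pieces of level $\ell$ are formed by joining those of level $\ell-1$ in consecutive disjoint pairs.
Each piece has a {\sl true signature} $(x,y,\Sigma)$, in which $x$ and $y$ are the true tags of its first and last nodes.
At level $0$, the set $\Sigma$ also contains the true tags of both ends of each tariff arc of the piece. At level $\ell\ge1$,
it contains instead the true tag of the head of every $2^\ell$th tariff arc of the piece.
In both cases, at most $2^\ell$ tariff arcs lie between consecutive tagged nodes.

\begin{claim}
\label{claim-list}
Without knowing $(d,P)$, one can compute in time $O^*((2m/\tau)^{O(\tau)})$ a list $\mathcal L$ of signatures
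that contains all the true ones.
\end{claim}

\begin{proof}
Let $M:=N+3$. We guess the set of tagged nodes, the nodes of $x$ and $y$, the height of $x$, and all the heights modulo $M$.
Since $|X|\le2m+2$ and $M\le2m/\tau+3$, there are $(2m/\tau)^{O(\tau)}m^{O(1)}$ guesses.

For each guess, give the node of $x$ its guessed height, and each other node the largest height at most $m$ with the
guessed residue. Denote the current heights by $j'$. While two nodes satisfy $j'(v)>j'(u)+\rho(u,v)+1$, decrease $j'(v)$
by $M$. Discard the guess if a height becomes negative, or if the result is not a signature. This takes polynomial time.

Suppose the guess agrees with a true signature, with heights $j$. Initially $j'\ge j$. This is preserved, because when
$j'(v)$ is about to be decreased, \eqref{eq-low} gives $j'(v)>j(v)$, and so $j'(v)\ge j(v)+M$.
Let $v_1,v_2,\dots$ be the tagged nodes in the order of $P$. At the end, $j'(v_1)=j(v_1)$.
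If $j'(v_i)=j(v_i)$, then by~\eqref{eq-up}
$$
j'(v_{i+1})\le j(v_i)+\rho(v_i,v_{i+1})+1\le j(v_{i+1})+N+2<j(v_{i+1})+M ,
$$
and hence $j'(v_{i+1})=j(v_{i+1})$. So the true signature is recovered.
\end{proof}

We now describe the dynamic program. Take $(x,y,\Sigma)\in\mathcal L$, and a set $S$ of at most $\tau$ tariff arcs
whose ends are all tagged in $\Sigma$. Among the paths from the node of $x$ to the node of $y$ that have all their
tariff arcs in $S$, choose one of minimum fixed cost, and call it $W$. Then maximize $p(W)$ over tariffs
$p:T\to[0,1]$ and potentials $\pi:V\to\mathbb R$, subject to
$$
\begin{array}{ll}
p(e)=1&\textrm{for }e\in T-S,\\
\pi(v)-\pi(u)\le c(e)+p(e)&\textrm{for }e=(u,v)\in A,\textrm{ with equality if }e\in W,\\
j\le\pi(v)\le j+1&\textrm{for }(v,j)\in\Sigma .
\end{array}
$$
If $W$ exists and this linear program is feasible, an optimum gives a {\sl block} $(W,S,p,\pi)$ with signature
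$(x,y,\Sigma)$ and {\sl value} $p(W)$.

A {\sl chain} of level $0$ is a block. For $\ell\ge1$, a chain of level $\ell$ with signature $(x,y,\Sigma)\in\mathcal L$
is the concatenation of two chains of level $\ell-1$, with signatures $(x,w,\Sigma_1)$ and $(w,y,\Sigma_2)$, such that
\begin{enumerate}[(C1)]
\item $\delta(z_1,z_2)\ge-1$ for all $z_1\in\Sigma_1$ and $z_2\in\Sigma_2$;
\item for each $z\in\Sigma_1\cup\Sigma_2$ there are $z^-,z^+\in\Sigma$ with $\delta(z^-,z)\le2^{\ell+1}$ and
$\delta(z,z^+)\le2^{\ell+1}$.
\end{enumerate}
Its value is the sum of the two values. These conditions involve only signatures. So we can compute, level by level,
a chain of maximum value for each signature that has one. As there are $(2m/\tau)^{O(\tau)}$ sets $S$,
the time is within the stated bound.

\begin{claim}
\label{claim-complete}
There is a chain of level $h$ from $s$ to $t$ of value at least $d(P)$.
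\end{claim}

\begin{proof}
Consider the true signature of $P_i$, the set $S:=P_i\cap T$, and the path $W$ chosen for them.
We have $c(W)\le c(P_i)$ and $d(W)\le d(P_i)$. Since $P_i$ is a shortest path between its ends, both are equalities.
Thus the total cost of $W$ under $d$ equals the increase of $\pi^*$ along it. It follows that $\pi^*$, with tariffs $d$
on $S$ and $1$ elsewhere, is feasible for the linear program. So this signature has a block of value at least $d(P_i)$.
The true signatures of a piece and of its two halves satisfy (C1) by~\eqref{eq-low}, and (C2) by~\eqref{eq-up}.
The claim follows by induction on the level.
\end{proof}

Take a chain of level $h$ from $s$ to $t$ of maximum value $G$. Let $(W_i,S_i,p_i,\pi_i)$, $1\le i\le N$, be its
blocks. Let $W$ be the $st$-walk $W_1\cdots W_N$, and let $p(e):=\min_ip_i(e)$ for $e\in T$.
The walk may repeat arcs and need not be shortest under $p$, but it is nearly shortest.

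\begin{claim}
\label{claim-sound}
$L(p)\ge c(W)+G-8hN$.
\end{claim}

\begin{proof}
Let $(u_{i-1},j_{i-1})$ and $(u_i,j_i)$ be the first and last tags of block $i$. Then $j_0\le\dots\le j_N$, and
\begin{equation}
\label{eq-range}
j_{i-1}\le\pi_i(v)\le j_i+1\qquad\textrm{for each node $v$ tagged in block $i$.}
\end{equation}
For $1\le b<N$, let $\ell(b)$ be the level of the concatenation that joins block $b$ to block $b+1$. Put
$$
E_b:=2^{\ell(b)+2}-1\qquad\textrm{and}\qquad I_b:=[\,j_b-E_b,\;j_b+1+E_b\,].
$$
For $\xi\ge0$, let $f(\xi)$ be the length of the part of $[0,\xi]$ that lies in no interval $I_b$. The function $f$ is
nondecreasing and $1$-Lipschitz. We show that if $v$ is tagged in block $i$ and $v'$ in block $i'$, then
\begin{equation}
\label{eq-key}
f(\pi_{i'}(v'))-f(\pi_i(v))\le\rho(v,v').
\end{equation}

Write $\xi:=\pi_i(v)$ and $\xi':=\pi_{i'}(v')$. We may assume $\xi<\xi'$. If $i=i'$, then $\xi'-\xi\le\rho(v,v')$
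by the constraints of the linear program. If $i>i'$, then $[\xi,\xi']\subseteq I_{i'}$ by~\eqref{eq-range}, and the
left side of~\eqref{eq-key} is $0$.

Suppose $i<i'$. Consider the smallest subchain containing both blocks. Say its first half ends with block $b$, so that
$i\le b<i'$, and let $\ell:=\ell(b)$. Let $z,z'$ be the tags of $v,v'$ in their blocks. Applying (C2) at
levels $1,\dots,\ell-1$, we find tags $z_1$ and $z_2$ in the signatures of the first and second halves such that
$\delta(z_1,z)$ and $\delta(z',z_2)$ are at most $2^{\ell+1}-4$. By (C1) and the triangle inequality,
$\delta(z,z')\ge7-2^{\ell+2}$. The height of $z$ is at most $\xi$, and that of $z'$ is at least $\xi'-1$. Hence
$$
\rho(v,v')\ge\xi'-\xi-E_b .
$$
By~\eqref{eq-range}, the interval $[\xi,\xi']$ meets $[j_b,j_b+1]$. So it is either contained in $I_b$, or shares a
length of at least $E_b$ with it. In both cases~\eqref{eq-key} follows.

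Let $Q$ be a shortest $st$-path under $p$. For each tariff arc $e=(u,v)$ of $Q$ with $p(e)<1$, choose $i$ with
$p(e)=p_i(e)$. Then $e\in S_i$, both its ends are tagged in block $i$, and
$$
c(e)+p(e)\ge\max\{0,\pi_i(v)-\pi_i(u)\}\ge f(\pi_i(v))-f(\pi_i(u)).
$$
Removing these arcs leaves subpaths of $Q$, possibly trivial, on which all tariffs equal $1$. We bound their costs from below
by~\eqref{eq-key}, viewing $s$ in block $1$ and $t$ in block $N$. The sum telescopes to
$$
L(p)\ge f(\pi_N(t))-f(\pi_1(s))\ge\pi_N(t)-\pi_1(s)-\sum_{b=1}^{N-1}(2E_b+1).
$$
Moreover, $\pi_b(u_b)$ and $\pi_{b+1}(u_b)$ both lie in $[j_b,j_b+1]$, so
$$
c(W)+G=\sum_{i=1}^N\big(\pi_i(u_i)-\pi_i(u_{i-1})\big)\le\pi_N(t)-\pi_1(s)+N-1 .
$$
The claim follows, because $\sum_b(2E_b+2)=\sum_{\ell=1}^h2^{h-\ell}\,2^{\ell+3}=8hN$.
\end{proof}

Since $p\le p_i$ for all $i$, we have $L(p/2)\le c(W)+G/2$. With Claims~\ref{claim-complete} and~\ref{claim-sound}, this gives
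$\Psi(p)\ge G-16hN\ge d(P)-16hN$. We output the solution obtained from $p$ by Lemma~\ref{lem-repair}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-upper}]
If $r\ge\frac12\log m+1$, we run the polynomial-time algorithm of Roch {\it et al.}~\cite{RSM05}. So assume $4^r<4m$, and let
$$
J:=\lfloor2r\rfloor-5\qquad\textrm{and}\qquad\tau:=\left\lceil\frac{1536\,r^2m}{2^J}\right\rceil .
$$
Then $2^J\le m$ and $\tau=O(r^2m/4^r)$.

Let $B$ be the cost of a shortest $st$-path avoiding $T$, minus $L(0)$. As noted in~\cite{LMS98}, $\OPT\le B$, so we may
assume $B>0$. Then a shortest path under zero tariffs contains a tariff arc. With all tariffs equal to $B/m$, this path
costs no more than any path avoiding $T$. Hence some shortest path under these tariffs meets $T$, and $\OPT\ge B/m$.

Suppose first that $\tau\ge m$, which is always the case if $r<5$. Truncating the tariffs of an optimal solution at $B$
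leaves it an optimal solution: the tariffs on its path do not change, and any path through a truncated arc costs at least $L(0)+B$.
So Lemma~\ref{lem-cap}, with parameters $B,m,0$ in place of $\mu,\tau,h$, finds an optimal solution. The time is
$O^*(2^{O(m)})$, which is $O^*(2^{O(\tau)})$.

Suppose now that $\tau<m$, so $r\ge5$. We apply Lemma~\ref{lem-cap} with this $\tau$, with every cap $B2^{-i}$ for integers
$0\le i\le J+\log(rm)$, and with every $h$ such that $2^h\tau\le2m$. We return the best solution found.
Since $2m/\tau\le2^J\le4^r$, the time is $O^*(2^{O(r\tau)})$, as required.

Let $U$, $\mu$, and $(d,P)$ be as in Lemma~\ref{lem-scale}, and let $k:=|P\cap T|$. We have $B2^{-J}/(rm)\le\mu\le B$, so one
of the caps tried, say $\mu'$, lies in $[\mu,2\mu]$. Let $h\ge0$ be least with $k\le2^h\tau$. If $h=0$, the run with
$\mu'$ and $h$ finds a revenue of at least $d(P)$. Otherwise $2^h<2k/\tau\le2m/\tau$, so this $h$ is tried and $h\le2r$.
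The loss in Lemma~\ref{lem-cap} is then
$$
16\,h\,2^h\mu'\le\frac{128\,r\,k\mu}{\tau}\le\frac{1536\,r\,Um}{2^J\tau}\le\frac Ur .
$$
As $d(P)\ge(1+1/r)U$, the revenue found is at least $U=\OPT/r$ in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the algorithms in (a) and (b), apply Theorem~\ref{th-upper}, rounding $\log m$ and then the ratio down to integers.
For the lower bounds, round up instead and apply Theorem~\ref{th-lower}; the resulting functions $r(m)$ are
nondecreasing for large $m$, and only large $m$ matter. Rounding changes the exponents by constant factors.
In (a) we have $m/4^r=\Theta(m^{1-\beta})$. In (b) the exponent of the algorithm is $O(\log^{2K+3}m)$, and that of the lower
bound is $\Theta(\log^{1+2\epsilon}m)=\omega(\log m)$.

For (c), use the reduction with $h:=\lceil\epsilon^{-1}\log n\rceil$, which runs in polynomial time.
By~\eqref{eq-size}, $\log m\le(1+2\epsilon)h$ for large $n$. Thus $(\frac12-\epsilon)\log m<(h+1)/2$, and
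Claim~\ref{claim-gap} applies.
\end{proof}

\end{document}
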